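# Optimal Consensus with Unbounded Bursts: Unmodified Nussbaum Controllers under Persistent Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines what a Nussbaum-type optimal consensus controller does when a matched disturbance never dies out and no leakage, dead zone or internal model is added. The agents are integrator chains with heterogeneous orders and unknown control directions, and the disturbances grow at most linearly in the state. For suitable design constants and a class of Nussbaum functions containing $\theta^2\sin\theta$ and $e^{\theta^2}\sin\theta$, the output of every agent of order at least two still converges exactly to the optimal point. The class is defined by a growth condition and a steepness condition on the lobes of the function. Given the growth condition, the steepness condition is also necessary for sine-like lobes. Convergence can coexist with unbounded bursts in the highest state derivative, which for a first-order agent is the output itself. For $\theta^2\sin\theta$ and nonzero constant disturbances, the bursts grow like $t^{2/7}$, while the outputs of the higher-order agents converge at the sharp rate $t^{-4/21}$. For both functions, with analytic gradients, every nonzero $C^1$ periodic disturbance produces unbounded bursts from almost every initial state.

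## I. Introduction

Optimal consensus asks a network of agents to agree on the minimizer of a sum of private costs. For high-order agents, a convenient approach is to generate the optimal point by an auxiliary dynamics and let each agent track it [1], [2]. Tang [3] combined this approach with Nussbaum gains [4] to treat unknown control directions. The design in [3] uses either analytic gradients or, when all directions agree, real-time gradients. Special Nussbaum functions for several interacting loops have been developed in [5], [6].

The theorems in [3] concern undisturbed agents. One simulation there applies a sinusoidal actuator disturbance for fifteen seconds to agents of orders one to four. It reports that exact consensus is lost while the errors stay bounded. It is natural to ask what happens if the disturbance is never switched off.

Existing theory suggests a negative answer. For a known control direction, the law $u=-ky$, $\dot k=y^2$ tolerates square-integrable disturbances [7]. A persistent disturbance can make its gain drift while the output still vanishes, as in the example with $k\asymp t^{1/3}$ in [8, Sec. 1.1.1]. There the drift only adds damping. A drifting Nussbaum gain, however, takes the wrong sign infinitely often and with growing strength. Indeed, Georgiou and Smith [9] showed that a scalar Nussbaum loop has zero robustness margin, and bursting is a familiar failure of adaptive systems [10], [11]. Positive results for bounded disturbances therefore change the controller, as in $\lambda$-tracking and funnel control [8], [12] or, for known directions, dead-zone designs [13].

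We keep the controller of [3] unchanged and show that the answer depends on the order of the agent. The contributions are as follows.

First, we give a steepness condition on Nussbaum functions with growing lobes. Under it, and with suitable design constants, all agents of order at least two reach the exact optimum despite any matched disturbance of at most linear growth. This holds for analytic and real-time gradients and for arbitrary control directions. For sine-like lobes the condition is also necessary.

Second, we quantify the bursts. For $\theta^p\sin\theta$ with $p>1$ and nonzero constant disturbances, we find the drift and the burst height with their leading constants, and the sharp order of the output error. With analytic gradients, we also prove that periodic disturbances give unbounded bursts from almost every initial state. To our knowledge, neither the convergence result nor these rates were known, even for a single agent.

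Section II fixes notation and Section III states the problem. Section IV contains the results and proofs. Section V revisits the examples of [3], and Section VI concludes.

## II. Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbf 1$ for the all-one vector, and $s_+=\max\{s,0\}$. The letters $c,C$ denote positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$.

Consider a strongly connected, weight-balanced digraph on $N\ge2$ nodes with weights $a_{ij}$ and Laplacian $L$. Then $L\mathbf 1=0$, $\mathbf 1^\top L=0$, and the range of $L$ is $\mathbf 1^\perp$. Let the columns of $M$ be an orthonormal basis of $\mathbf 1^\perp$, and put $M_L=M^\top LM$. The smallest eigenvalue $\lambda_2$ of $(M_L+M_L^\top)/2$ is positive.

A function $\mathcal N\in C^1[0,\infty)$ is a *Nussbaum function* if
$$\limsup_{\theta\to\infty}\frac1\theta\int_0^\theta\mathcal N=\infty,\qquad \liminf_{\theta\to\infty}\frac1\theta\int_0^\theta\mathcal N=-\infty. \tag{1}$$

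## III. Problem Formulation

The agents are
$$y_i^{(n_i)}=b_iu_i+d_i(t,\xi_i),\qquad i=1,\dots,N, \tag{2}$$
where $n_i\ge1$, $\xi_i=\mathrm{col}(y_i,\dots,y_i^{(n_i-1)})$, and the constants $b_i\ne0$ are unknown. Agent $i$ has a cost $f_i:\mathbb R\to\mathbb R$, and $y^\star$ denotes the minimizer of $\sum_if_i$.

**Assumption 1.** Each $f_i$ is $\underline l$-strongly convex with an $\bar l$-Lipschitz gradient.

**Assumption 2.** The digraph is strongly connected and weight-balanced.

**Assumption 3.** Each $d_i$ is measurable in $t$ and locally Lipschitz in $\xi_i$, uniformly in $t$. Moreover, $|d_i(t,\xi_i)|\le\bar d(1+\|\xi_i\|)$ for an unknown constant $\bar d$.

Choose $\epsilon>0$ and monic Hurwitz polynomials $P_i$ of degree $n_i-1$. The controller of [3] is
$$\begin{aligned}
u_i&=\mathcal N(\theta_i)\zeta_i,\qquad \dot\theta_i=\zeta_i^2,\qquad \zeta_i=P_i(\epsilon\tfrac{d}{dt})y_i-P_i(0)r_i,\\
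\dot r_i&=-\alpha\nabla f_i(\hat y_i)-\beta\sum\nolimits_ja_{ij}(r_i-r_j)-\sum\nolimits_ja_{ij}(v_i-v_j),\\
\dot v_i&=\alpha\beta\sum\nolimits_ja_{ij}(r_i-r_j),
\end{aligned} \tag{3}$$
with $\theta_i(0)\ge0$. Here $\hat y_i=r_i$ for all $i$ (*analytic gradients*) or $\hat y_i=y_i$ for all $i$ (*real-time gradients*).

We describe $\mathcal N$ through its lobes.

**Assumption 4.** The function $\mathcal N$ is $C^1$, and there are points $0\le s_0<s_1<\cdots$ such that $\mathcal N$ is nonzero inside the lobes $I_j=[s_j,s_{j+1}]$ and alternates in sign between them. The lengths $\ell_j=s_{j+1}-s_j$ and areas $S_j=\int_{I_j}|\mathcal N|$ satisfy
$$\inf_j\ell_j>0,\qquad \frac{S_{j+1}-S_j}{\ell_j+\ell_{j+1}}\to\infty. \tag{4}$$

Summing over pairs of lobes shows that (4) implies (1). Let $\rho_j(\theta)$ be the distance from $\theta\in I_j$ to the nearer endpoint. The *steepness* $\sigma_j$ of the lobe is the largest number such that $|\mathcal N|\ge\sigma_j\rho_j$ on $I_j$. The decisive condition will be
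$$\frac{\ln(2+\ell_j)}{\sqrt{\sigma_j}}\to0. \tag{5}$$
We call the lobes *sine-like* if there is a constant $\bar m$ such that
$$|\mathcal N|\le\bar m\,\sigma_j\rho_j\quad\text{on }I_j\text{ for all large }j. \tag{6}$$

**Remark 1.** The functions $\theta^2\sin\theta$ and $e^{\theta^2}\sin\theta$ satisfy (4) and (5). Now let $\mathcal N(\theta)=\theta^p\sin(\theta^q)$ for $\theta\ge1$, where $0<q\le1$ and $p>q$. Then
$$\ell_j\asymp s_j^{1-q},\qquad S_{j+1}-S_j\asymp s_j^{p+1-2q},\qquad \sigma_j\asymp s_j^{p+q-1}.$$
These functions satisfy (4) and (6), and they satisfy (5) exactly when $p+q>1$.

Our problem is to decide whether $y_i(t)\to y^\star$ in the closed loop (2)–(3), and to find which signals become unbounded and how fast.

## IV. Main Result

We first reduce the network to scalar loops coupled through a stable filter. We then show that the bursts of each loop have vanishing time integral, however high they are.

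Following [2], [3], choose $v^\star$ with $Lv^\star=-\alpha\,\mathrm{col}(\nabla f_i(y^\star))$ and put
$$\tilde r=r-\mathbf 1y^\star,\qquad \bar v=M^\top(v-v^\star+\alpha\tilde r),\qquad \chi=\mathrm{col}(\tilde r,\bar v).$$
For $n_i\ge2$ let $z_i=\mathrm{col}(y_i-r_i,\epsilon\dot y_i,\dots,\epsilon^{n_i-2}y_i^{(n_i-2)})$. For $n_i=1$ the vector $z_i$ is void. Then
$$\begin{aligned}
\epsilon\dot z_i&=F_iz_i+e_{n_i-1}\zeta_i-\epsilon e_1\dot r_i,\\
\dot\zeta_i&=\epsilon^{n_i-1}\big(b_i\mathcal N(\theta_i)\zeta_i+d_i\big)+h_i^\top z_i+h_{i0}\zeta_i-P_i(0)\dot r_i,
\end{aligned} \tag{7}$$
where $F_i$ is the companion matrix of $P_i$, the $e_m$ are coordinate vectors, and $h_i,h_{i0}$ are constant.

Set $x=\mathrm{col}(\chi,z_1,\dots,z_N)$. We call a solution *regulated* if it exists on $[0,\infty)$ and $x(t)\to0$. Then every $r_i$ tends to $y^\star$. Every agent with $n_i\ge2$ has $y_i\to y^\star$ and $y_i^{(m)}\to0$ for $1\le m\le n_i-2$.

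The first lemma adapts the Lyapunov argument of [3].

**Lemma 1.** Suppose Assumptions 1–3 hold, and let
$$\alpha\ge\max\Big\{1,\frac{2\bar l^2}{\underline l\lambda_2}\Big\},\qquad \beta\ge\alpha+\frac{4\alpha^2\|L\|^2}{\lambda_2^2}.$$
There is $\epsilon^\star\in(0,\infty]$, independent of $b_i$, $d_i$ and $\mathcal N$, with the following property. For $0<\epsilon<\epsilon^\star$ there are $C,\lambda>0$ such that every solution satisfies
$$\|x(t)\|\le Ce^{-\lambda t}\|x(0)\|+C\int_0^te^{-\lambda(t-t')}\|\zeta(t')\|\,dt'. \tag{8}$$
With analytic gradients, $\epsilon^\star=\infty$ and $\chi$ decays exponentially.

*Proof.* Put $\bar r=M^\top\tilde r$ and $\Pi=\mathrm{col}(\nabla f_i(\hat y_i)-\nabla f_i(y^\star))$. Then
$$\dot{\tilde r}=-\alpha\Pi-(\beta-\alpha)LM\bar r-LM\bar v,\qquad \dot{\bar v}=-\alpha M_L\bar v+\alpha^2M_L\bar r-\alpha^2M^\top\Pi.$$
Let $V_o=\|\tilde r\|^2+\alpha^{-3}\|\bar v\|^2$. With analytic gradients,
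$$\dot V_o\le-2\alpha\underline l\|\tilde r\|^2-2(\beta-\alpha)\lambda_2\|\bar r\|^2-\frac{2\lambda_2}{\alpha^2}\|\bar v\|^2+4\|L\|\|\bar r\|\|\bar v\|+\frac{2\bar l}{\alpha}\|\tilde r\|\|\bar v\|.$$
Apply Young's inequality to each cross term, spending $\frac{\lambda_2}{2\alpha^2}\|\bar v\|^2$ on each. This gives $\dot V_o\le-\alpha\underline l\|\tilde r\|^2-\lambda_2\alpha^{-2}\|\bar v\|^2$. Real-time gradients add at most $C\|\chi\|(\|z\|+\|\zeta\|)$.

Let $F_i^\top Q_i+Q_iF_i=-2I$ and $V_z=\sum_iz_i^\top Q_iz_i$. Then
$$\dot V_z\le-\frac2\epsilon\|z\|^2+\frac C\epsilon\|z\|\|\zeta\|+C\|z\|\|\dot r\|.$$
With analytic gradients, $\|\dot r\|\le C\|\chi\|$, and we take $V=KV_o+V_z$ with $K$ large. With real-time gradients, $\|\dot r\|\le C(\|x\|+\|\zeta\|)$. All constants $C$ so far are independent of $\epsilon$, so we take $V=V_o+V_z$ and $\epsilon$ small. In both cases $\dot V\le-2\lambda V+C\sqrt V\|\zeta\|$, which gives (8). ∎

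From now on, $\alpha,\beta,\epsilon$ are fixed as in Lemma 1.

Observe that $|\dot r_i|\le C(\|x\|+|\zeta_i|)$, with no $\zeta_j$ for $j\ne i$, and that $\|\xi_i\|\le C(1+\|x\|+|\zeta_i|)$. Any term $h$ with $|h|\le\bar a|\zeta_i|+\bar w$ can be written as $a\zeta_i+w$ with $|a|\le\bar a$ and $|w|\le\bar w$. To do so, clip $h/\zeta_i$ to $[-\bar a,\bar a]$, and take $a=0$ where $\zeta_i=0$. Dropping the index $i$, each agent therefore obeys
$$\dot\zeta=\big(a(t)-k(\theta)\big)\zeta+w(t),\qquad \dot\theta=\zeta^2,\qquad |a|\le\bar a, \tag{9}$$
where $k=-\epsilon^{n_i-1}b_i\mathcal N$ and $|w|\le C(1+\|x\|)$. If $d_i$ is constant, we leave it out of the clipping and obtain
$$|w-\epsilon^{n_i-1}d_i|\le C\|x\|. \tag{10}$$

Put $B=\epsilon^{n_i-1}|b_i|$ and $g(\theta)=\int_0^\theta k$. Along (9),
$$\frac d{dt}\Big(\frac{\zeta^2}2+g(\theta)\Big)=a\zeta^2+w\zeta. \tag{11}$$
Call a lobe *exciting* if $k<0$ inside it, and *damping* otherwise. If $I_j$ is exciting, we call $s_j$ a *crest* and $[s_j,s_{j+2}]$ a *cycle*. By (4), the mean slope of $g$ over a cycle satisfies
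$$\mu_j:=\frac{g(s_{j+2})-g(s_j)}{s_{j+2}-s_j}=B\,\frac{S_{j+1}-S_j}{\ell_j+\ell_{j+1}}\to\infty.$$
Finally, let
$$\hat a=\bar a+1,\qquad \hat g(s)=g(s)-\hat as,\qquad R(s)=\max_{[0,s]}\hat g-\hat g(s).$$

In the next two lemmas, Assumption 4 holds, (9) holds on $[0,T]$, and $D\ge\max\{1,|\zeta(0)|,\operatorname{ess\,sup}_{[0,T]}|w|\}$.

**Lemma 2.** On $[0,T]$ we have
$$\zeta^2\le D^2+2R(\theta). \tag{12}$$
If $\sigma_{j-1}\ell_j\to\infty$, then $R(s_j)\le\hat a^2/(B\sigma_{j-1})$ at all sufficiently large crests.

*Proof.* Suppose $|\zeta(t)|>D$, and let $t'$ be the last earlier time with $|\zeta(t')|=D$. On $[t',t]$ we have $w\zeta\le\zeta^2$. By (11), $\zeta^2/2+\hat g(\theta)$ does not increase there, which proves (12).

Put $E_j=\hat a^2/(B\sigma_j)$ and consider a cycle $[s_j,s_{j+2}]$. The function $\hat g$ decreases on $I_j$. For $s\in I_{j+1}$,
$$\hat g(s)-\hat g(s_{j+2})=\int_s^{s_{j+2}}(\hat a-k)\le2\int_0^\infty(\hat a-B\sigma_{j+1}\rho)_+\,d\rho=E_{j+1}.$$
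Once $\mu_j\ge\hat a+1$, it follows that
$$R(s_{j+2})\le\max\{R(s_j)-\ell_j,\ E_{j+1}\}.$$
Since $R\ge0$ and $\inf\ell_j>0$, the inequality $R(s_j)\le E_{j-1}$ holds at infinitely many crests. For large $j$ we have $E_{j-1}\le\ell_j$, so it passes from each crest to the next. ∎

The following estimate is the core of the paper. Its linear dependence on $D$ will allow us to close the loop through the network.

**Lemma 3.** Suppose (5) holds, and put $\eta_j=\sigma_j^{-1/3}+\sigma_j^{-1/2}\ln(2+\ell_j)$. Let $J\subset[0,T]$ be an interval of length at most one on which $\theta\ge s$.

1. For large $s$, we have $\int_J|\zeta|\,dt\le\delta(s)D$, where $\delta(s)\to0$ as $s\to\infty$. The function $\delta$ and the threshold for $s$ depend only on $k$ and $\bar a$.
2. If $s$ exceeds a threshold that also depends on $D$, then no complete cycle is traversed during $J$. Moreover, $\int_J|\zeta|\,dt\le CD\max\eta_j$, where the maximum is over the lobes visited.

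*Proof.* Note that (5) implies $\sigma_j\to\infty$ and $\eta_j\to0$.

*Step 1: an elementary bound.* Let $J'\subset J$ be an interval on which $\theta$ increases by at most $\rho$, and $k-a$ has a fixed sign and modulus at least $\kappa$. We claim that
$$\int_{J'}|\zeta|\,dt\le2\sqrt{\rho/\kappa}+D|J'|/\kappa. \tag{13}$$
For $K>0$, the set $\{|\zeta|\ge K\}$ contributes at most $\rho/K$, because $\dot\theta=\zeta^2$. Let $\varphi=\min\{|\zeta|,K\}$. On $\{0<|\zeta|<K\}$ we have $\pm\dot\varphi\ge\kappa|\zeta|-D$, with a fixed choice of sign. Elsewhere $\dot\varphi=0$ almost everywhere. Hence this set contributes at most $(K+D|J'|)/\kappa$. Taking $K=\sqrt{\rho\kappa}$ proves (13).

*Step 2: one lobe.* Consider the part of $J$ spent in $I_j$. Write $\sigma=B\sigma_j$ and $\rho_0=\sigma^{-2/3}$, and take $j$ so large that $\sigma^{1/3}\ge2\hat a$. By Cauchy–Schwarz, the times with $\rho_j(\theta)\le\rho_0$ contribute at most $\sqrt{2\rho_0}=\sqrt2\,\sigma^{-1/3}$.

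Split the rest of each half of the lobe into bands $\rho\le\rho_j\le2\rho$, where $\rho=2^m\rho_0$ and $m\ge0$. There are at most $C(\ln(2+\ell_j)+\ln\sigma)$ bands. On each of them, (13) applies with $\kappa=\sigma\rho/2$ and gives at most $2\sqrt{2/\sigma}+2D|J'|\sigma^{-1/3}$. The lengths $|J'|$ sum to at most one. Thus the whole lobe contributes at most $CD\eta_j$.

*Step 3: complete cycles.* Suppose $J$ contains complete cycles. Let $\Delta$ be the increase of $\theta$ between the first and last crests visited, and let $\mu=\inf\{\mu_j:s_j\ge s\text{ is a crest}\}$. By Lemma 2, $R\le1$ at the first crest when $s$ is large. Integrating (11) and using (12) gives
$$\mu\Delta\le\tfrac12D^2+1+\bar a\Delta+D\sqrt\Delta\le2D^2+\hat a\Delta.$$
So these cycles contribute at most $\sqrt\Delta\le D\sqrt{2/(\mu-\hat a)}$. The rest of $J$ is spent in at most four lobes. Since $\mu\to\infty$ as $s\to\infty$, assertion 1 follows.

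A complete cycle requires $\Delta\ge2\inf\ell_j$. For fixed $D$ and large $s$ this is impossible, which gives assertion 2. ∎

We can now prove the first main result.

**Theorem 1.** Suppose Assumptions 1–4 and (5) hold, with $\alpha,\beta,\epsilon$ as in Lemma 1. For either type of gradient and arbitrary signs of the $b_i$, every solution of (2)–(3) is regulated. In particular, $y_i(t)\to y^\star$ whenever $n_i\ge2$. For $n_i=1$, we have $\int_t^{t+1}|y_i-y^\star|\,dt'\to0$.

*Proof.* Let $[0,T_{\max})$ be the maximal interval of existence, and put $X(T)=\max_{[0,T]}\|x\|$ for $T<T_{\max}$. For every agent we may take $D=C_1(1+X(T))$, with $C_1$ independent of $T$.

Let $J\subset[0,T]$ have length at most one. The part of $J$ where $\theta_i\le s$ contributes at most $\sqrt s$ to $\int_J|\zeta_i|$. By Lemma 3, for large $s$,
$$\int_J|\zeta_i|\,dt\le\sqrt s+\delta(s)C_1(1+X(T)),$$
where $\delta$ is now the maximum over the agents. Split the integral in (8) into unit intervals to obtain
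$$X(T)\le C_2(1+\sqrt s)+C_2\delta(s)(1+X(T)),$$
with $C_2$ independent of $s$ and $T$. Fix $s$ with $C_2\delta(s)\le1/2$. Then $x$ is bounded on $[0,T_{\max})$, and one finite $D$ serves for all $T$.

Suppose $T_{\max}<\infty$. If some $\theta_i$ were unbounded, arbitrarily late cycles would be completed within one time unit, contrary to Lemma 3. So all $\theta_i$ are bounded, and by (12) so are all $\zeta_i$. Since $\mathbf 1^\top v$ is constant, the whole state is bounded, a contradiction.

Finally, $\int_t^{t+1}|\zeta_i|\to0$ for every $i$. If $\theta_i\to\infty$, this is Lemma 3. Otherwise it follows from $\zeta_i\in L^2$. Now (8) gives $x\to0$. For $n_i=1$, use $y_i-y^\star=\zeta_i+\tilde r_i$. ∎

Theorem 1 does not bound $y_i^{(n_i-1)}$. Constant disturbances will show that no such bound exists and that (5) cannot be dropped.

**Lemma 4.** Let $\mathcal N$ satisfy (1), and let (9) hold on $[0,\infty)$ with $w(t)\to\omega\ne0$. Then $\theta\to\infty$ and $\omega\zeta>0$ eventually. For all large $t'\le t$,
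$$\tfrac12\zeta^2(t)\ge g(\theta(t'))-g(\theta(t))-\bar a\big(\theta(t)-\theta(t')\big). \tag{14}$$
In particular, $\zeta$ is unbounded.

*Proof.* By symmetry, assume $\omega>0$. If $\theta$ were bounded, then $\zeta$ and $(a-k)\zeta$ would belong to $L^2$. Integrating (9) would give $\zeta(t)=\omega t+o(t)$, a contradiction.

Choose $t_0$ with $w>0$ on $[t_0,\infty)$. If $\zeta<0$ throughout this interval, (11) gives $g(\theta)\le C+\bar a\theta$ for all large $\theta$, contrary to (1). So $\zeta\ge0$ at some time after $t_0$, and $\zeta>0$ thereafter by variation of constants. Now (11) gives (14). The last claim follows from $\liminf g(\theta)/\theta=-\infty$. ∎

**Theorem 2.** Suppose Assumptions 1–4 hold, with $\alpha,\beta,\epsilon$ as in Lemma 1. Let $d_i$ be a nonzero constant for some agent $i$.

1. If (5) holds, then $y_i^{(n_i-1)}$ is unbounded along every solution.
2. If (5) fails, the lobes are sine-like, and $n_i\ge2$, then no solution is regulated.

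*Proof.* Along a regulated solution, (10) gives $w\to\omega=\epsilon^{n_i-1}d_i$, so Lemma 4 applies to agent $i$. Together with Theorem 1, this proves assertion 1.

For assertion 2, we first record some consequences of (6). We have $S_j\asymp\sigma_j\ell_j^2$. Both $\sigma_{j-1}$ and $\sigma_j$ are comparable to $|\mathcal N'(s_j)|$, so $\sigma_{j-1}\asymp\sigma_j$. By (4), $S_j/\ell_j\to\infty$ and $S_{j+1}\ge S_j$ eventually. Hence $\sigma_j\ell_j\to\infty$ and $\ell_{j+1}\ge c\ell_j$.

In particular, Lemma 2 applies. Also, if the ratio in (5) is bounded below along a sequence of indices $j$, it is bounded below along the indices $j+1$. We may therefore choose a sequence of *exciting* lobes with
$$\ln(2+\ell_j)\ge c\sqrt{\sigma_j}.$$
Along this sequence $\ell_j\to\infty$, because $\sigma_j\ell_j\to\infty$.

Suppose a solution is regulated. Write $\theta=s_j+\rho$ with $0\le\rho\le\ell_j/2$. Lemmas 2 and 4 give
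$$B\sigma_j\rho^2-2\bar a\rho\le\zeta^2\le C\big(1+\sigma_j^{-1}+\rho+\sigma_j\rho^2\big).$$
Put $\rho_*=K\max\{1,\sigma_j^{-1}\}$ with $K$ large and fixed. For $\rho_*\le\rho\le\ell_j/2$, we obtain
$$\tfrac12B\sigma_j\rho^2\le\zeta^2\le C\sigma_j\rho^2.$$
This range is traversed during a time interval $J_j$ of length $\int d\rho/\zeta^2\le2/(BK)\le1$. Since $\zeta$ has a fixed sign,
$$\Big|\int_{J_j}\zeta\,dt\Big|=\int_{\rho_*}^{\ell_j/2}\frac{d\rho}{|\zeta|}\ge\frac c{\sqrt{\sigma_j}}\ln\frac{\ell_j}{2\rho_*}.$$
The right side stays away from zero. For $\sigma_j\ge1$ this follows from the choice of lobes, and for $\sigma_j<1$ from $\sigma_j\ell_j\to\infty$.

On the other hand, integrate the last row of the $z_i$-equation in (7) over $J_j$. Since $z_i\to0$ and $r_i$ converges, $\int_{J_j}\zeta\,dt\to0$. This is a contradiction. ∎

**Remark 2.** For double integrators with analytic gradients, being regulated means exactly that all outputs converge to $y^\star$. For sine-like lobes satisfying Assumption 4, condition (5) is thus necessary and sufficient for optimal output consensus under all disturbances in Assumption 3. In the family of Remark 1, the condition is $p+q>1$. For instance, $\theta^{1/2}\sin(\theta^{1/3})$ is a Nussbaum function that fails.

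**Remark 3.** With analytic gradients and $n_i=1$, we have $w=d_i-\dot r_i$. By Lemma 4, no Nussbaum function keeps the output of such an agent bounded under a nonzero constant disturbance. This agrees with the fragility found in [9] for a scalar plant. Theorem 1 shows that one more integrator in the plant changes the conclusion for the output.

We next compute the rates for the power family.

**Theorem 3.** Suppose Assumptions 1–3 hold, with $\alpha,\beta,\epsilon$ as in Lemma 1. Let $\mathcal N(\theta)=\theta^p\sin\theta$ with $p>1$, and put
$$\gamma_p=\frac{3\pi(4p-1)}{(4\pi p)^{3/2}},\qquad \nu=\frac{2p}{3(4p-1)}.$$
Every solution has the following properties as $t\to\infty$.

1. For all $i$, $\theta_i=O(t^{2/(4p-1)})$ and $\zeta_i=O(t^{p/(4p-1)})$.
2. If $d_i$ is a nonzero constant, then
$$\theta_i(t)\sim\Big(\gamma_p\frac{d_i^2}{b_i^2}\,t\Big)^{\frac2{4p-1}},\qquad \max_{[0,t]}|\zeta_i|\sim2\sqrt{\epsilon^{n_i-1}|b_i|}\;\theta_i(t)^{p/2}.$$
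3. If all disturbances are nonzero constants and $n_i\ge2$, then
$$0<\limsup_{t\to\infty}t^\nu|y_i(t)-y^\star|<\infty.$$

*Proof.* By Theorem 1, a fixed $D$ is available. Consider a late cycle $[\vartheta-2\pi,\vartheta]$ of agent $i$, and define
$$A=B\vartheta^p,\qquad \tau=\vartheta-\theta,\qquad \tau_0=\sqrt{4\pi p/\vartheta},\qquad H(\theta)=g(\vartheta-2\pi)-g(\theta).$$
All asymptotic statements about this cycle refer to $\vartheta\to\infty$. On the cycle, $g$ first decreases and then increases, so Lemma 2 gives
$$\zeta^2\le2H_++O(1),\qquad \max H\sim2A. \tag{15}$$
The net increase of $g$ over the cycle is $\Lambda\sim2\pi pA/\vartheta=A\tau_0^2/2$, which tends to infinity. Uniformly for $0\le\tau\le2\tau_0$,
$$k=A\tau(1+o(1)),\qquad k'=-A(1+o(1)),\qquad H=\Lambda\big(\tau^2/\tau_0^2-1+o(1)\big). \tag{16}$$

*Assertion 1.* For $\tau_0/4\le\tau\le\tau_0/2$, we have $\zeta=O(1)$ and $k-a\ge\kappa:=A\tau_0/5$. Thus $\frac d{dt}\zeta^2\le-\kappa\zeta^2+D^2/\kappa$. If crossing this range takes time $T$, then
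$$\kappa\tau_0/4\le O(1)+D^2T/\kappa.$$
Since $\kappa\tau_0\to\infty$, we get $T\ge c\kappa^2\tau_0\asymp\vartheta^{2p-3/2}$. Summing over completed cycles gives $\theta^{2p-1/2}=O(t)$. The bound on $\zeta$ follows from (15).

*Assertion 2.* Assume $\omega=\epsilon^{n_i-1}d_i>0$, the other case being symmetric. By Lemma 4, $\zeta>0$ on late cycles, and (14) improves (15) to
$$\zeta^2=2H_++O(1). \tag{17}$$
The peak of $\zeta$ on the cycle is therefore asymptotic to $2\sqrt A$, which proves the formula for the maximum.

It remains to find the duration of the cycle. Put $\tau_1=A^{-7/10}$, so that $\tau_1=o(\tau_0)$. The time spent outside the zone $Z=\{\tau_1\le\tau\le2\tau_0\}$ is $O(1)$, for the following reasons.

- On the exciting lobe, $\dot\zeta\ge\omega/2-\bar a\zeta$, so $\zeta\ge c$ after one time unit.
- On the damping lobe with $\tau\ge2\tau_0$, equations (16) and (17) give $\zeta\ge1$.
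- For $\tau\le\tau_1$, we have $\dot\zeta\ge\omega/2-CA^{3/10}\zeta$. Hence $\zeta\ge cA^{-3/10}$ after one time unit, and $\tau_1A^{6/10}\to0$.

Inside $Z$ we have $k\ge cA^{3/10}$. The variable $\psi=k\zeta$ satisfies
$$\dot\psi=k\Big(w-\psi+\frac ak\psi+\frac{k'}{k^4}\psi^3\Big),$$
where $a/k\to0$ and $-CA^{-1/5}\le k'/k^4<0$. Fix a small $\eta>0$. On late cycles, $\dot\psi\le-c_\eta k\psi$ when $\psi\ge(1+\eta)\omega$, and $\dot\psi>0$ when $\psi\le(1-\eta)\omega$. So the band $|\psi-\omega|\le\eta\omega$ is forward invariant while the solution is in $Z$.

On entering $Z$, we have $\zeta^2\sim6\Lambda$. Thus $\psi$ is above the band and is bounded by a power of $A$. Within time $O(A^{-3/10}\ln A)=o(1)$, the solution either reaches the band or leaves $Z$. By (11), $\zeta^2/2-H$ remains $O(1)$ during this time. Hence $H\ge-O(1)$, and (16) excludes leaving $Z$. On reaching the band we have $\zeta=o(1)$, so $H=O(1)$ and $\tau\sim\tau_0$.

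From then until $\tau=\tau_1$,
$$\frac d{dt}\tau^3=-\frac{3\tau^2\psi^2}{k^2}=-\frac{3\omega^2}{A^2}\big(1+O(\eta)\big). \tag{18}$$
Since $\eta$ is arbitrary, the duration of the cycle is asymptotic to
$$\frac{A^2\tau_0^3}{3\omega^2}=\frac{b_i^2}{3d_i^2}(4\pi p)^{3/2}\vartheta^{2p-3/2}.$$
Summing over crests spaced $2\pi$ apart gives $t\sim b_i^2\theta^{2p-1/2}/(\gamma_pd_i^2)$.

*Assertion 3.* By assertion 2 and Lemma 3, every agent $m$ satisfies $\int_t^{t+1}|\zeta_m|=O(\theta_m^{-p/3})=O(t^{-\nu})$. Then (8) gives $\|x(t)\|=O(t^{-\nu})$, which is the upper bound.

For the lower bound, keep the normalization $\omega>0$. Let $t_*$ be the time in the cycle at which $\tau=\tau_1$, and fix $h\in(0,1)$. For late cycles, (18) and $\tau_1^3=o(A^{-2})$ give $\tau^3\le ChA^{-2}$ on $[t_*-h,t_*]$. On this interval,
$$\zeta_i=\psi/k\ge c(hA)^{-1/3},\qquad |\tilde r_i|\le CA^{-1/3},$$
with $c,C$ independent of $h$. For a sufficiently small fixed $h$, it follows that
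$$P_i(\epsilon\tfrac d{dt})(y_i-y^\star)=\zeta_i+P_i(0)\tilde r_i\ge A^{-1/3}.$$
Multiply by $\phi(t-t_*)$, where $\phi\ge0$ is a fixed nonzero smooth function with compact support in $(-h,0)$, and integrate by parts. This gives
$$\max_{[t_*-h,t_*]}|y_i-y^\star|\ge cA^{-1/3}\asymp t_*^{-\nu}.\qquad∎$$

Lemma 4 does not cover a disturbance that changes sign. Such a disturbance might carry $\zeta$ through an exciting lobe without a burst. A volume argument shows that the bursts can nevertheless stay bounded only for exceptional initial states.

**Theorem 4.** Suppose Assumptions 1–3 hold, the gradients are analytic, and $\alpha,\beta$ are as in Lemma 1. Let $\mathcal N$ be $\theta^p\sin\theta$ with $p>1$, or $e^{\theta^2}\sin\theta$. Let $d_i=d_i(t)$ be periodic, $C^1$ and not identically zero. Then, for every $r(0),v(0)$ and Lebesgue-almost every $(\xi_i(0),\theta_i(0))\in\mathbb R^{n_i}\times(0,\infty)$, the signal $y_i^{(n_i-1)}$ is unbounded.

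*Proof.* The generator does not depend on the agents. Since it is globally Lipschitz, both $\dot r_i$ and its almost-everywhere derivative decay exponentially. Drop the index $i$ and write the second equation of (7) as
$$\dot\zeta=-\tilde k(\theta)\zeta+w,\qquad \tilde k=k-h_0,\qquad w=\tilde d+e,$$
where $\tilde d=\epsilon^{n-1}d$ and $e=h^\top z-P(0)\dot r$. Let $W>0$ be the mean of $\tilde d^{\,2}$.

Fix $K$. Let $U$ be the set of initial points $(z,\zeta,\theta)(0)$ with $0<\theta(0)\le K$ whose solutions satisfy $\|z\|,|\zeta|\le K$ for all time. We show that $U$ is null. All constants below are uniform on $U$. Put
$$\Theta=1+\theta(t),\qquad \Gamma=1+\max_{[0,\theta(t)]}\big(|\tilde k|+|\tilde k'|\big),$$
and let $\|\cdot\|_2$ be the norm of $L^2[0,t]$. The signals $w$ and $\dot w$ are bounded. Since $F$ is Hurwitz, $\|\zeta\|_2+\|e\|_2\le C\sqrt\Theta$.

Multiply $\tilde d=\dot\zeta+\tilde k\zeta-e$ by $\tilde d$ and integrate, treating the first term by parts. This gives $Wt\le C+C\Gamma\sqrt{t\Theta}$, and hence
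$$t\le C\Theta\Gamma^2. \tag{19}$$
In particular $\theta\to\infty$. Also $\|\dot\zeta\|_2+\|\dot w\|_2\le C\Gamma\sqrt\Theta$, and $|\dot\zeta|\le C\Gamma$ on $[0,t]$.

Next integrate the identity
$$\tilde kw^2=\tilde k^3\zeta^2+\tilde k^2\tfrac d{dt}\zeta^2+\tilde k\dot\zeta^2.$$
The first term gives $\int\tilde k^3\,d\theta$. The second gives $[\tilde k^2\zeta^2]-2\int\tilde k\tilde k'\zeta^2\,d\theta=O(\Theta\Gamma^2)$. For the third, use $\ddot\zeta=-\tilde k\dot\zeta-\tilde k'\zeta^3+\dot w$ and Cauchy–Schwarz:
$$\int_0^t\tilde k\dot\zeta^2=-\big[\tfrac12\dot\zeta^2\big]_0^t+\int_0^t(\dot w-\tilde k'\zeta^3)\dot\zeta=O(\Theta\Gamma^2).$$
Moreover, $\int_0^t\tilde k(w^2-\tilde d^{\,2})=O(\Gamma\sqrt{t\Theta})=O(\Theta\Gamma^2)$. Since $\tilde d^{\,2}-W$ has a bounded primitive, integration by parts gives $\int_0^t\tilde k(\tilde d^{\,2}-W)=O(\Theta\Gamma)$. Altogether,
$$W\int_0^t\tilde k\,dt'=\int_0^{\theta(t)}k^3\,ds+O(\Theta\Gamma^2).$$

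The divergence of the $(z,\zeta,\theta)$-system is $-\tilde k$ plus a constant. By Liouville's formula and (19), the Jacobian determinant $\mathcal J(t)$ of its flow satisfies
$$\ln\mathcal J(t)=-\frac1W\int_0^{\theta(t)}k^3\,ds+O(\Theta\Gamma^2). \tag{20}$$
Evaluate (20) when $\theta$ is the right endpoint of a late exciting lobe.

- For the power function, integration by parts gives $-\int_0^\theta k^3\sim\frac23B^3\theta^{3p}$, whereas $\Theta\Gamma^2=O(\theta^{2p+1})$.
- For the exponential function, the last stretch of length $1/\theta$ contributes at least $c\theta^{-4}e^{3\theta^2}$ and dominates all earlier lobes, whereas $\Theta\Gamma^2=O(\theta^3e^{2\theta^2})$.

In both cases $\ln\mathcal J/(\Theta\Gamma^2)\to\infty$ along these times. Rounding such a time down to an integer changes $\ln\mathcal J$ by $O(\Gamma)$. By (19), every point of $U$ therefore lies in infinitely many of the sets
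$$U_m=\{\text{points of }U\text{ with }\mathcal J(m)\ge e^m\},\qquad m\in\mathbb N.$$

The time-$m$ flow is injective and maps $U$ into $\{\|z\|,|\zeta|\le K,\ 0\le\theta\le K+K^2m\}$. Thus $U_m$ has measure at most $C(1+m)e^{-m}$, and $U$ is null by the Borel–Cantelli lemma.

Take the union over integers $K$. Since $z$ is bounded by Theorem 1, the signal $\zeta$, and hence $y^{(n-1)}$, is unbounded for almost every initial point. The map from $\xi(0)$ to $(z(0),\zeta(0))$ is an affine bijection, so it preserves null sets. ∎

**Remark 4.** Unlike the results in [8], [12], [13], Theorem 1 concerns the unmodified adaptation law $\dot\theta=\zeta^2$. It does not make that law a practical design under persistent disturbances. Rather, Theorems 2–4 show that outputs converging to the optimum can conceal unbounded internal motion.

## V. Examples

We apply the theorems to the two networks of [3], with $\alpha,\beta,\epsilon$ chosen as in Lemma 1. The statements below are analytic consequences, not numerical experiments.

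*Example 1.* Eight double integrators with $b_i=\pm1$ seek the average $0.75$ of their initial outputs. They use analytic gradients, $\epsilon=1$ and $\mathcal N(\theta)=\theta^2\sin\theta$. Add the offset $d_i=1$ to every agent. Since $\gamma_2=21\pi/(8\pi)^{3/2}\approx0.524$, Theorem 3 gives
$$\theta_i(t)\sim(\gamma_2t)^{2/7},\qquad \max_{[0,t]}|\dot y_i|\sim2(\gamma_2t)^{2/7},\qquad |y_i(t)-0.75|=O(t^{-4/21}).$$
The last order is attained. The positions reach exact average consensus while the peak velocities diverge.

*Example 2.* Eight agents have orders $1,2,3,4,1,2,3,4$ and use $\mathcal N(\theta)=e^{\theta^2}\sin\theta$. Let the disturbance $10\sin t$, applied for fifteen seconds in [3], act forever. By Theorem 1, the six agents of order at least two converge exactly to $y^\star$, with either type of gradient. With analytic gradients, Theorem 4 shows that the outputs of the two first-order agents are unbounded for almost every initial state. In that case, the bounded nonzero error seen over a short horizon is the long-run behavior of none of the eight agents.

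## VI. Conclusion

We have analyzed an unmodified Nussbaum-type optimal consensus controller under persistent matched disturbances. When the lobes of the Nussbaum function grow and are steep enough, the bursts have vanishing time integral, and agents of order at least two reach the exact optimum. The steepness condition is exact for growing sine-like lobes, and the rates are sharp for the power family under constant disturbances. Measurement noise, lobes of shrinking length, and the extension of Theorem 4 to real-time gradients remain open.

## References

[1] Y. Tang, Z. Deng, and Y. Hong, "Optimal output consensus of high-order multiagent systems with embedded technique," *IEEE Trans. Cybern.*, vol. 49, 2019.

[2] Y. Tang and X. Wang, "Optimal output consensus for nonlinear multi-agent systems with both static and dynamic uncertainties," arXiv:2001.00715.

[3] Y. Tang, "Multi-agent optimal consensus with unknown control directions," arXiv:2005.10492.

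[4] R. D. Nussbaum, "Some remarks on a conjecture in parameter adaptive control," *Systems Control Lett.*, vol. 3, 1983.

[5] Z. Chen, "Nussbaum functions in adaptive control with time-varying unknown control coefficients," *Automatica*, vol. 102, 2019.

[6] Z. Zhang, Y. Song, and C. Wen, "Adaptive decentralized output-feedback control dealing with static/dynamic interactions and different-unknown subsystem control directions," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[7] M. French, A. Ilchmann, and E. P. Ryan, "Robustness in the graph topology of a common adaptive controller," *SIAM J. Control Optim.*, vol. 45, 2006.

[8] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control – a survey," arXiv:2310.03449.

[9] T. T. Georgiou and M. C. Smith, "Robustness analysis of nonlinear feedback systems: An input-output approach," *IEEE Trans. Autom. Control*, vol. 42, 1997.

[10] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

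[11] K. S. Tsakalis, "Bursting scenaria in adaptive algorithms: Performance limitations and some remedies," *Kybernetika*, vol. 33, 1997.

[12] T. Berger, A. Ilchmann, and E. P. Ryan, "Funnel control of nonlinear systems," *Math. Control Signals Systems*, vol. 33, 2021.

[13] I. Karafyllis and M. Krstic, "DADS under unknown input coefficients," arXiv:2510.04117.
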